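# Supervised Reward Inference from $\sqrt N$ Demonstrations per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Reward Inference (SRI) learns to predict rewards from sets of demonstrations. It approaches Bayes optimality when those sets have the same size in training and deployment. We ask whether they need to. Suppose that each training task comes with $n$ demonstrations and that a user later supplies $N>n$. With $D$ possible trajectories, $N\gg D$, and no behavior model, we prove that $n=\Theta(\sqrt{DN})$ is necessary and sufficient to compete with the Bayes-optimal use of all $N$. Below this threshold, no quantity of tasks or reward labels suffices. Above it, the minimax number of tasks is $\exp\Theta\big(DN/n+D\log(N/D)\big)$, attained by a signed reweighting of the data with one label per task. In the data limit, the same threshold holds on arbitrary trajectory spaces, with $D$ the intrinsic dimension of an unknown nonlinear family of behaviors with bounded likelihood ratios. Finally, $O(\sqrt N)$ demonstrations suffice for every finite-dimensional family and for Markov demonstrators.

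## 1 Introduction

An agent that infers goals from behavior should improve as it sees more behavior. With a model of the demonstrator, Bayes' rule says how to absorb each new demonstration. Supervised Reward Inference (Schwarzer et al., 2025) gives up that model and regresses reward labels on sets of trajectories collected across many tasks. This lets it interpret gestures and systematic mistakes, but it ties the learned map to the size of the training sets. The SRI training algorithm draws its inference set from the demonstrations stored for a task, and its optimality theorem uses one set size throughout.

The restriction matters because a user may demonstrate one task far more often than an annotator demonstrates each of thousands. Discarding the surplus can lose nearly half of the reward range. Multiplying single-trajectory likelihoods given the reward is also incorrect, since trajectories from one person share that person's biases.

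In this paper, we ask **how many demonstrations per training task are needed to act Bayes-optimally on $N$ demonstrations.** Groups of size $n$ reveal correlations only up to order $n$, while the Bayes rule depends on correlations up to order $N$. One might therefore expect to need $n$ close to $N$.

We show instead that **about $\sqrt{DN}$ demonstrations are necessary and sufficient**, where $D$ is the dimension of the space of behaviors. For finite trajectory sets, we also determine **the number of training tasks required, up to a constant in the exponent**. A given training size $n$ thus supports deployment sizes up to order $n^2/D$, and the exponent $DN/n$ is the price of extrapolating.

## 2 Related Work

We know of no earlier treatment of this question for reward inference. Table 1 lists the nearest results.

**Bounded indistinguishability.** Bogdanov et al. (2019) consider two exchangeable distributions on long binary strings that agree on $n$ coordinates. They bound the total variation on $N$ coordinates by $O(N^{3/2})e^{-n^2/1156N}$. For mixtures of i.i.d. sequences, our Lemma A.1 gives $2e^{-(n-\sqrt{DN})^2/4N}$ on every alphabet when $n\ge\sqrt{DN}$. This removes the polynomial prefactor, and we prove that the dependence on $D$ is optimal. The recent preprint *Overlap Matching* (2026, Theorem 3) recovers an information functional of $N$ observations on a fixed alphabet when $N\log N=o(n^2)$.

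**Mixtures from grouped samples.** Vandermeulen and Scott (2015) determine the group size that identifies a finite mixture. Li et al. (2015), Tian et al. (2017) and Vinayak et al. (2019) estimate arbitrary mixing distributions in transportation distance. Lemma A.2 is a multivariate counterpart of a coefficient bound of Vinayak et al. Our lower bound combines their local moment matching with a counting argument in the spirit of Regev and Vijayaraghavan (2017). Cannella et al. (2026) study a different form of length generalization, for pretrained empirical Bayes estimators.

**Polynomial and quantum methods.** Lemma A.1 extends the random-walk approximation of monomials (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014). Similar square roots occur in quantum superreplication (Chiribella et al., 2013) and in preparing many copies of a state (Hamoudi, 2022). Section B.4 derives polynomials from a quantum algorithm, as Drucker and de Wolf (2011) do. Our learners are classical.

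**Table 1.** Group sizes for recovering an $N$-sample target in the data limit, at fixed accuracy.

| Work | Behaviors | Target | Group size $n$ |
|---|---|---|---|
| Schwarzer et al. | general | Bayes rule | $N$ |
| Bogdanov et al. | two symbols | joint law | $O(\sqrt{N\log N})$ |
| *Overlap Matching* | fixed alphabet | information | $\omega(\sqrt{N\log N})$ |
| **This paper** | $D$ symbols | Bayes rule, joint law | $\Theta(\sqrt{DN})$ |
| | dimension $D$, bounded ratios | same | $\Theta(\sqrt{DN})$ |
| | Markov, $D$ transitions, length $L$ | same | $O(L\sqrt{DN})$ |
| | dimension $D$ | same | $2^{O(D)}\sqrt N$ |

## 3 Background

Fix a Markov decision process (MDP) with known dynamics, a finite state set $\mathcal S$, and discount $\gamma<1$. A policy $\pi$ has occupancy $d^\pi(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(S_t=s)$. Its return under a reward $r$ is $J_r(\pi)=\langle d^\pi,r\rangle$. The *$D$-armed bandit* is the MDP whose initial state has $D$ actions, each leading to its own absorbing state.

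**Tasks.** A *behavior* is a distribution $P$ on a trajectory space $\mathcal T$. A *population* $\mu$ is a joint distribution of a reward $R:\mathcal S\to[0,1]$ and a behavior $P$. We assume that the demonstrations of a task are i.i.d. from its behavior. We assume nothing about how $P$ relates to $R$.

**Training.** The learner sees $K$ independent tasks from $\mu$. Each provides $n$ trajectories and one label $(S,R(S))$, with $S$ independent and uniform on $\mathcal S$. Our lower bounds hold even if all of $R$ is revealed.

**Deployment.** A *rule* $\pi(\cdot)$ maps $N$ trajectories from a fresh task to a policy. Its value is
$$V_\mu(\pi)=\mathbb E\,J_R\big(\pi(\tau_1,\dots,\tau_N)\big).$$
The Bayes rule maximizes this value by planning with $\mathbb E[R\mid\tau_{1:N}]$ (Ramachandran and Amir, 2007). *Regret* is the shortfall from that maximum.

## 4 Extrapolated Supervised Reward Inference

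Let $\mathcal T=[D]$, so that a behavior is a point $p$ of the simplex. The Bayes rule depends only on the histogram $y$ of the $N$ demonstrations. Planning is unaffected by positive scaling, so the rule may plan with
$$s\mapsto\mathbb E\big[R(s)\,\mathrm{Mult}_N(y\mid p)\big].$$
The multinomial probability has degree $N$ in $p$, but $n$ demonstrations give unbiased estimates only of polynomials of degree at most $n$. We therefore replace it by a polynomial of lower degree.

**Definition 4.1 (Extrapolation weights).** For $k\le n$, let $F_y$ be the polynomials of degree at most $k$ constructed in Lemma A.1. The *extrapolation weights* are the statistics $W_y:\mathcal T^n\to\mathbb R$ given by Lemma A.2, which satisfy $\mathbb E[W_y(\tau_{1:n})\mid p]=F_y(p)$.

**Algorithm 1: Extrapolated SRI**

1. **Input:** degree $k$ and training data $\{(\tau^{(i)}_{1:n},S_i,R_i(S_i))\}_{i=1}^K$.
2. Observe the histogram $y$ of the $N$ deployment demonstrations.
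3. Compute
$$\hat r(s,y)=\frac{|\mathcal S|}{K}\sum_{i=1}^K W_y(\tau^{(i)}_{1:n})\,R_i(S_i)\,\mathbf 1\{S_i=s\}.$$
4. **Output:** an optimal policy for $\hat r(\cdot,y)$.

The weights may be negative. They depend only on $(D,k,n,N)$, so the algorithm uses no behavior model.

## 5 Theoretical Results

How small can $n$ be, and how many tasks does a small $n$ cost? Appendix A answers both questions for finite trajectory sets. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Main Theorem, Paraphrased (Task Complexity of Extrapolation).**

*Assumptions:* **1)** there are $D\ge2$ possible trajectories; **2)** $N\ge CD$ and $n\le N$; **3)** the learner must have expected regret at most $1/10$ on every population.

**Claim:** In the $D$-armed bandit, the least sufficient number of tasks $K^*$ satisfies
$$K^*=\infty\quad\text{if } n\le c\sqrt{DN},$$
$$\log K^*=\Theta\Big(\frac{DN}{n}+D\log\frac ND\Big)\quad\text{if } n\ge C\sqrt{DN}.$$
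Algorithm 1 attains the upper bound in every MDP, up to a factor $|\mathcal S|^2$ in $K$.

*Proof sketch.*

Step 1: **Degree reduction.** The vector $\sqrt p$ lies on a sphere. The energy of $(\sqrt p)^{\otimes N}$ is spread over spherical harmonics according to a random walk, which is unlikely to travel much beyond $\sqrt{DN}$. Truncating there and squaring gives the $F_y$.

Step 2: **Estimation.** The spectrum of the sampling operator shows that estimating a polynomial of degree $k\ge D$ from $n$ samples costs $e^{O(k^2/n)}$, times a count of histograms.

Step 3: **Lower bound.** We find more behaviors that $N$ samples can tell apart than there are polynomials of degree $k$. A linear dependence among them gives two populations with matching moments and opposite optimal actions. ∎

Realistic trajectory spaces are huge, but the behaviors that occur in them may have few degrees of freedom. Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. A family of behaviors has *dimension at most $D$* if, for every $s$, each subset of $H$-diameter at most $s$ can be covered by $2^D$ sets of diameter at most $s/2$.

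We say that $n$ demonstrations *suffice at accuracy $\varepsilon$* for a class of populations if any two members with the same training distribution give every rule values within $\varepsilon$ of each other. In the data limit, a learner can then use the Bayes rule of any consistent member and incur regret at most $2\varepsilon$.

**Theorem 5.1 (Structured Behavior).** *Let $0<\varepsilon<1/2$, $\ell=\log(1/\varepsilon)$, and $D\ge2$. The following suffice at accuracy $\varepsilon$.*

**(a)** *$n\ge C_\Lambda\sqrt{N(D+\ell)}$, for populations whose behaviors lie in some family of dimension at most $D$ in which $P\le\Lambda Q$ for all members $P,Q$. The constant depends only on $\Lambda$.*

**(b)** *$n\ge C\sqrt{LN(DL+\ell)}$, when trajectories are state sequences $S_0,\dots,S_L$ generated by arbitrary, possibly time-varying, Markov policies in an MDP with $D$ possible transitions $(s,s')$.*

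**(c)** *$n\ge 2^{CD}\varepsilon^{-1}\ell\sqrt N$, for populations whose behaviors lie in some family of dimension at most $D$.*

*In (a) and (c), the trajectory space is arbitrary and the family is unknown to the learner. Conversely, let $D\ge C$, $N\ge CD$ and $n\le c\sqrt{DN}$. Then each setting has instances on which regret $2/5$ is unavoidable, with $\Lambda=3$ in (a) and $L=1$ in (b).*

Appendix B gives the proof. For (a) and (b), polynomials locate $P$ only to within the error that $N$ samples would themselves leave. A short signed Taylor expansion then corrects for that error.

## 6 Implications for Data Collection

We ran no experiments. The following are consequences of the theorems and their proofs.

**Moderate extrapolation.** For large $N/D$, reducing $n$ from $N$ to $N/\log(N/D)$ changes $\log K^*$ by only a constant factor. Below that point $\log K^*$ grows like $1/n$, until learning becomes impossible at order $\sqrt{DN}$.

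**Discarding demonstrations.** Suppose that $N\ge C\max(n,D)$. Lemma A.4 with $k=10d$ gives a population on which the Bayes rule earns at least $0.9$. Every rule that reads only $n$ of the demonstrations earns less than $0.51$.

**Reward labels.** One label per task attains the optimal exponent, and revealing the entire reward does not lower it. This relies on variation among demonstrators: if $P$ is a function of a fully revealed $R$, then $n=1$ identifies the population.

With any fixed number $M$ of labels, however, the lower bounds persist even when $P$ is a function of $R$. Write the index of $P$ in binary and split each bit into $M+1$ random bits with that parity. Store these as rewards on additional unreachable states. Then $R$ determines $P$, yet any $M$ of the stored bits are independent of $P$.

## 7 Conclusion

We showed that training on $n$ demonstrations per task supports nearly Bayes-optimal reward inference from order $n^2/D$ demonstrations, and no more. For finite trajectory sets, we determined the number of tasks required up to a constant in the exponent.

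That number is exponential in $D$, so practical extrapolation will need further structure. Theorem 5.1 concerns only the data limit. We do not know whether the horizon factor in (b), or the exponential dependence on dimension in (c), is necessary.

# Supplementary Materials

## A Proof of the Task Complexity of Extrapolation

Section A.1 fixes notation. Section A.2 constructs the weights, Section A.3 constructs the hard populations, and Section A.4 states and proves the Main Theorem.

### A.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the total mass of the absolute value of a measure. Let $B_N=\binom{N+D-1}{D-1}$ be the number of histograms of size $N$.

Let $G_j$ be the Gegenbauer polynomial for the sphere $\mathbb S^{D-1}$, normalized by $G_j(1)=1$. We use two standard facts. First, $G_j(\langle u,v\rangle)$ is a spherical harmonic of degree $j$ in each argument. Second,
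$$tG_j(t)=b_jG_{j+1}(t)+(1-b_j)G_{j-1}(t),\qquad b_0=1,\quad b_j=\frac{j+D-2}{2j+D-2}\ \ (j\ge1).\tag{1}$$
The sequence $b_j$ is nonincreasing.

### A.2 Construction of the weights

**Lemma A.1 (Degree Reduction).** *For every integer $k\ge\sqrt{DN}$, there are polynomials $F_y$ of degree at most $k$, with values in $[0,1]$ on the simplex, such that for all $p$,*
$$\sum_y\big|F_y(p)-\mathrm{Mult}_N(y\mid p)\big|\le2\exp\Big(-\frac{(k-\sqrt{DN})^2}{4N}\Big).$$
*For $k=N$, the multinomial probabilities themselves give zero error.*

*Proof.* **Step 1: a random walk.** Let $X_t$ start at $0$ and step from $j$ to $j+1$ with probability $b_j$, and otherwise to $j-1$. Iterating (1) gives
$$t^N=\sum_jc_jG_j(t),\qquad c_j=\Pr(X_N=j).$$
The expected one-step increase of $X_t(X_t+D-2)$ from state $j$ is
$$b_j(2j+D-1)-(1-b_j)(2j+D-3)=D-1.$$
Hence $\mathbb EX_N^2\le(D-1)N$ and $\mathbb EX_N\le\sqrt{DN}$.

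Drive two copies, started at $j-1$ and $j+1$, with the same uniform random variables. Because $b$ is nonincreasing, their gap remains in $\{0,2\}$. Each increment of the Doob martingale of $X_N$ therefore lies, conditionally, in an interval of length $2$. The Azuma–Hoeffding inequality gives
$$\delta:=\sum_{j>k}c_j\le\exp\big(-(k-\sqrt{DN})^2/2N\big).$$

**Step 2: truncation.** For $x\in[D]^N$ and $u\in\mathbb S^{D-1}$, put $m_x(u)=u_{x_1}\cdots u_{x_N}$. Then
$$\sum_xm_x(u)m_x(v)=\langle u,v\rangle^N=\sum_jc_jG_j(\langle u,v\rangle).$$
Let $\Pi_j$ project onto spherical harmonics of degree $j$. Apply $\Pi_i$ in $u$ and $\Pi_j$ in $v$, and set $v=u$. This shows that, at every $u$, the vectors $(\Pi_jm_x(u))_x$ are mutually orthogonal with squared norms $c_j$.

Put $a_x=\sum_{j\le k}\Pi_jm_x$. Then $|a(u)|\le1$ and $|a(u)-m(u)|^2=\delta$. By Cauchy–Schwarz,
$$\sum_x|a_x(u)^2-m_x(u)^2|\le|a(u)-m(u)|\,|a(u)+m(u)|\le2\sqrt\delta.$$

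**Step 3: return to the simplex.** Flipping the sign of a coordinate multiplies $m_x$ by $\pm1$ and commutes with each $\Pi_j$. Thus $a_x^2$ is invariant under sign flips on the sphere. It is also the restriction of a polynomial of degree at most $2k$. Averaging that polynomial over sign flips gives a polynomial $q_x$ of degree at most $k$ in $p=(u_1^2,\dots,u_D^2)$.

We have $q_x\ge0$, $\sum_xq_x\le1$, and $m_x(u)^2=p^{\otimes N}(x)$. Let $F_y$ be the sum of $q_x$ over sequences with histogram $y$. ∎

**Lemma A.2 (Unbiased Estimation).** *Let $F$ have degree at most $k\le n$, with $|F|\le1$ on the simplex. There is a function $W$ of the histogram of $n$ samples such that $\mathbb E[W\mid p]=F(p)$ and*
$$\max W^2\le B_n\exp\big(3k(k+D)/n\big).$$

*Proof.* We recall the spectrum of the Bernstein–Durrmeyer operator (Derriennic, 1985). Give $p$ the uniform distribution. The histogram $Y$ is then uniform on its $B_n$ values, and $p\mid Y$ is Dirichlet$(Y+1)$. Let $Uf=\mathbb E[f(Y)\mid p]$, with adjoint $U^*F=\mathbb E[F(p)\mid Y]$. In terms of rising and falling factorials,
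$$U^*p^\alpha=\frac{\prod_i(Y_i+1)^{\overline{\alpha_i}}}{(n+D)^{\overline{|\alpha|}}},\qquad U\prod_iY_i^{\underline{\alpha_i}}=n^{\underline{|\alpha|}}\,p^\alpha,$$
where $|\alpha|=\sum_i\alpha_i$. Hence $UU^*p^\alpha$ equals $\lambda_{|\alpha|}p^\alpha$ plus terms of lower degree, with $\lambda_j=n^{\underline j}/(n+D)^{\overline j}$.

On polynomials of degree at most $k$, the operator $UU^*$ is therefore self-adjoint with least eigenvalue $\lambda_k>0$. Set $W=U^*(UU^*)^{-1}F$. Then $UW=F$ and $\mathbb EW^2\le1/\lambda_k$, so $\max W^2\le B_n/\lambda_k$. Finally,
$$\frac1{\lambda_k}=\prod_{i=0}^{k-1}\Big(1+\frac{k+D-1}{n-i}\Big).$$
If $k\le n/2$, this is at most $e^{2k(k+D)/n}$. Otherwise, since $n-i\ge k-i$, it is at most $\binom{2k+D}{k}\le4^{k+D}\le e^{3k(k+D)/n}$. ∎

### A.3 Construction of hard populations

Let $d=\lfloor D/2\rfloor$. For $\theta\in[-1,1]^d$, define a behavior in the bandit by
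$$P_\theta(2i-1)=\frac{1+\theta_i}{2d},\qquad P_\theta(2i)=\frac{1-\theta_i}{2d}.$$

**Lemma A.3 (Distinguishable Behaviors).** *Let $0<\rho\le1$, and let $m$ be a positive integer with $m\le(\rho\sqrt{N/d}/160)^d$. There are $m$ points in $[-\rho,\rho]^d$ and a decoder that identifies each from $N$ samples with probability at least $9/10$.*

*Proof.* All probabilities are at most $1/d$, so $H(P_\theta,P_{\theta'})^2\ge|\theta-\theta'|^2/8d$. The affinity of the $N$-fold products is thus
$$\beta(\theta,\theta'):=(1-H^2/2)^N\le e^{-N|\theta-\theta'|^2/16d}.$$
For $\theta'$ uniform on the cube, a Gaussian integral bounds its mean by $(4\sqrt{d/N}/\rho)^d\le1/(40m)$.

Draw $2m$ independent uniform points. Each sum $\sum_{j\ne i}\beta(\theta^i,\theta^j)$ has mean at most $1/20$. For some draw, at least $m$ of these sums are therefore at most $1/10$. Keep those points. Maximum likelihood prefers $j$ to the truth $i$ with probability at most $\beta(\theta^i,\theta^j)$, and a union bound finishes the proof. ∎

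**Lemma A.4 (Populations with Opposite Goals).** *Let $A=2000$, and let $k$ be an integer with $d\le k\le\sqrt{dN}/2A$. There are populations $\mu_+$ and $\mu_-$, with all $\theta\in[-\frac12,\frac12]^d$, such that:*

1. *Each has Bayes value at least $9/10$, and $V_{\mu_+}(\pi)+V_{\mu_-}(\pi)\le1$ for every rule.*
2. *Their laws of $(R,\tau_{1:n})$ coincide if $n\le k$.*
3. *These laws are within $2^{-k}$ in total variation if $k\le dN/(11A^2n)$.*

*Proof.* Put $\rho=Ak/\sqrt{dN}\le1/2$ and $m=\binom{k+d}{d}+1$. Then
$$m\le2(2ek/d)^d\le(11k/d)^d\le(\rho\sqrt{N/d}/160)^d,$$
so Lemma A.3 applies. Its points outnumber the monomials of degree at most $k$. Some nonzero signed measure on them therefore annihilates all such monomials. Its normalized positive and negative parts $\alpha_+,\alpha_-$ have disjoint supports and equal moments through degree $k$.

In both populations, draw a uniform sign $b$ and then $\theta\sim\alpha_b$. Under $\mu_+$, the reward is the indicator of arm 1 if $b=+$ and of arm 2 otherwise. Under $\mu_-$, the arms are exchanged. The two rewards sum to at most one at each state, and decoding $\theta$ reveals $b$. This proves item 1.

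The distance between the two laws of $(R,\tau_{1:n})$ equals that between the mixtures $\int P_\theta^{\otimes n}d\alpha_\pm$. Write $dP_\theta/dP_0=1+g_\theta$. The function $g_\theta$ is linear in $\theta$, and under $P_0$ it has mean zero and second moment at most $\rho^2$. Expand
$$\prod_{t\le n}(1+g_\theta(\tau_t))=\sum_{I\subseteq[n]}\prod_{t\in I}g_\theta(\tau_t).$$
Terms with $|I|\le k$ have the same average under $\alpha_+$ and $\alpha_-$, which proves item 2.

The terms are orthogonal in $L^2(P_0^{\otimes n})$. By Cauchy–Schwarz, the total variation is at most
$$\Big(\sum_{j>k}\binom nj\rho^{2j}\Big)^{1/2}\le\Big(\sum_{j>k}(en\rho^2/k)^j\Big)^{1/2}.$$
Under the condition of item 3, $en\rho^2/k\le e/11<1/4$, so this is at most $2^{-k}$. ∎

### A.4 Matching upper and lower bounds

**Main Theorem (Task Complexity of Extrapolation).** *Let $|\mathcal T|=D\ge2$ and $1\le n\le N$.*

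**(i)** *Let $0<\varepsilon<1$ and $k=\min\{N,\lceil\sqrt{DN}+2\sqrt{N\log(8/\varepsilon)}\rceil\}$. If $n\ge k$ and*
$$K\ge16\,|\mathcal S|^2\varepsilon^{-2}B_N^3\exp\big(3k(k+D)/n\big),$$
*then Algorithm 1 has expected regret at most $\varepsilon$ for every MDP and population.*

*Now take the $D$-armed bandit with $N\ge CD$, and reveal the full reward of each training task.*

**(ii)** *If $n\le c\sqrt{DN}$, then for every $K$, every learner has expected regret at least $2/5$ on some population.*

**(iii)** *Expected regret at most $1/10$ on all populations requires $\log K\ge c\,\big(DN/n+D\log(N/D)\big)$.*

*Proof.* **Upper bound.** For a rule that depends only on the histogram, define
$$\hat V(\pi)=\sum_y\langle d^{\pi(y)},\hat r(\cdot,y)\rangle,\qquad\tilde V(\pi)=\sum_y\mathbb E\big[J_R(\pi(y))F_y(P)\big].$$
Algorithm 1 maximizes $\hat V$. Since $J_R\in[0,1]$, Lemma A.1 gives $|V_\mu-\tilde V|\le\varepsilon/4$ for all such rules.

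The vector $\hat r(\cdot,y)$ has mean $\mathbb E[R\,F_y(P)]$. It averages $K$ independent vectors of norm at most $|\mathcal S|w$, where $w^2=B_Ne^{3k(k+D)/n}$ by Lemma A.2. Because $|d^\pi|\le1$,
$$\mathbb E\sup_\pi|\hat V(\pi)-\tilde V(\pi)|\le\sum_y\mathbb E\big|\hat r(\cdot,y)-\mathbb E\hat r(\cdot,y)\big|\le\frac{B_N|\mathcal S|w}{\sqrt K}\le\frac\varepsilon4.$$
Regret is at most $2\sup_\pi|\hat V-V_\mu|$, which proves (i).

For $\varepsilon=1/10$ and $N\ge CD$, we have $k(k+D)=O(DN)$ and $\log B_N=O(D\log(N/D))$. This gives the form stated in Section 5.

**Impossibility.** Suppose that single training tasks from $\mu_\pm$ are within $\delta$ in total variation. By item 1 of Lemma A.4, a learner's two expected values sum to at most $1+K\delta$. Its two expected regrets thus sum to at least
$$4/5-K\delta.\tag{2}$$
If $n\le\sqrt{dN}/2A$, take $k=\max(n,d)$, which is admissible because $N\ge CD$. Then $\delta=0$, proving (ii).

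**The term $D\log(N/D)$.** Apply Lemma A.3 with $\rho=1$ and $m=\lfloor(\sqrt{N/d}/160)^d\rfloor$. Let the behavior be uniform on these points. Assign each point a rewarded arm, 1 or 2, by an independent fair coin. Every resulting population has Bayes value at least $9/10$.

The deployment behavior appears in training with probability at most $K/m$. When it does not, its coin is independent of everything the learner sees. Averaged over the coins, the learner's value is therefore at most $1/2+K/2m$. Regret at most $1/10$ forces $K\ge3m/5$, and hence $\log K\ge cD\log(N/D)$.

**The term $DN/n$.** We may assume that $n>\sqrt{dN}/2A$. Put $k=\lfloor dN/(11A^2n)\rfloor$, so that $k\le\sqrt{dN}/2A$. If $k<d$, then $DN/n=O(D)$ and the preceding bound covers this term. Otherwise Lemma A.4 gives $\delta\le2^{-k}$, and (2) forces $K\ge\frac35\,2^k$. Thus $\log K\ge cDN/n$. Averaging the two bounds proves (iii). ∎

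## B Proof of Theorem 5.1

### B.1 Preliminaries

A *simulator* of degree $n$ and error $\eta$ for a family $\mathcal C$ is a signed kernel $W$ from $\mathcal T^n$ to $\mathcal T^N$, with uniformly bounded norm, such that
$$\|WP^{\otimes n}-P^{\otimes N}\|_1\le\eta\quad\text{for all }P\in\mathcal C.$$
Given a simulator, the quantity
$$\sum_s\mathbb E\Big[R(s)\int d^{\pi(x)}(s)\,W(dx\mid\tau_{1:n})\Big]$$
is determined by the training distribution and lies within $\eta$ of $V_\mu(\pi)$. It is therefore enough to build a simulator of error $\varepsilon/2$ for the union of the families of two populations that have the same training distribution.

In (a) and (c), this union has dimension at most $D+1$, and we rename that number $D$. In (a), the populations share the one-trajectory law $\nu=\mathbb EP$. Every member of the union then has a density in $[1/\Lambda,\Lambda]$ with respect to $\nu$.

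An *experiment of degree $n$* on $\mathcal C$ has finitely many outcomes. Its outcome probabilities have the form $\int f\,dP^{\otimes n}$ for $P\in\mathcal C$, where $f$ is bounded but may be signed. Running experiments in sequence, even adaptively, adds their degrees.

### B.2 From localization to simulation

**Lemma B.1 (Taylor Correction).** *Suppose that an experiment of degree $n_0$ outputs a distribution $\hat Q$ with*
$$\mathbb E\,H(P,\hat Q)^{2k}\le\Big(\frac{k}{3000N}\Big)^k\quad\text{for all }P\in\mathcal C.$$
*Then $\mathcal C$ has a simulator of degree $n_0+k$ and error $2^{1-k}$.*

*Proof.* Fix $P,Q$ with densities $p,q$. For complex $w$,
$$|1+w|\le1+\operatorname{Re}w+\min(|w|^2/2,\ 2|w|).$$
Where $p\le4q$, we have $(p-q)^2/q\le9(\sqrt p-\sqrt q)^2$. Elsewhere, $p-q\le3(\sqrt p-\sqrt q)^2$. Apply the inequality with $w=z(p-q)/q$, multiply by $q$, and integrate, treating $q=0$ by continuity. The linear term vanishes, leaving
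$$\|Q+z(P-Q)\|_1\le1+6\max(|z|,|z|^2)\,H(P,Q)^2.$$

Write $(Q+z(P-Q))^{\otimes N}=\sum_jz^jA_j$, and put $x=6NH(P,Q)^2/k$. Cauchy's estimate gives, for every $\rho>0$,
$$\|A_j\|_1\le\rho^{-j}\exp\big(kx\max(\rho,\rho^2)\big).$$
Let $T_Q(P)=\sum_{j<k}A_j$ and $e_Q=\|P^{\otimes N}-T_Q(P)\|_1$.

- If $0<x\le1/4$, take $\rho=x^{-1/2}$ and sum over $j\ge k$. This gives $e_Q\le2(e\sqrt x)^k$.
- If $x>1/4$, take $\rho=\min(1,1/x)$ and sum over $j<k$. This gives $e_Q\le1+ke^k\max(1,x)^k$.

In all cases, $e_Q\le(4e)^k(x^{k/2}+x^k)$. With $Q=\hat Q$, the hypothesis gives $\mathbb Ex^k\le(8e)^{-2k}$. Hence $\mathbb E\,e_{\hat Q}\le2^{1-k}$.

Each $A_j$ is a sum of tensor products with $j$ factors $P-Q$, so it is the image of $P^{\otimes j}$ under a bounded signed kernel. Thus $\sum_Q\Pr(\hat Q=Q)\,T_Q(P)$ is the output of a simulator of the stated degree and error. ∎

**Lemma B.2 (Jackson Kernel).** *For integers $j\ge d\ge2$ and $m\ge1$, there is a polynomial $\varphi$ of degree at most $jm$ with the following property. For each $u\in\mathbb S^{d-1}$, the function $\varphi(\langle u,v\rangle)$ is a probability density in $v$, under which $\mathbb E(1+m|u-v|)^j\le C^j$.*

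*Proof.* Take $\varphi(\cos\vartheta)$ proportional to
$$f(\vartheta)=\Big(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\Big)^{2j},$$
which has degree $j(m-1)$ in $\cos\vartheta$. The angle between $u$ and $v$ has density proportional to $f(\vartheta)\sin^{d-2}\vartheta$. Restricting to $[1/2m,1/m]$ shows that the normalizing integral is at least $C^{-j}m^{1-d}$.

Also, $f(\vartheta)\le\big((1+\pi)/(1+m\vartheta)\big)^{2j}$, so
$$\int_0^\pi(1+m\vartheta)^jf(\vartheta)\sin^{d-2}\vartheta\,d\vartheta\le C^jm^{1-d}\int_0^\infty(1+t)^{d-2-j}dt\le C^jm^{1-d}.$$
Since $|u-v|\le\vartheta$, the claim follows. ∎

### B.3 Bounded ratios and Markov demonstrators

**Proof of (a).** Constants here may depend on $\Lambda$. On $\mathcal C$, the metric $H$ and the $L^2(\nu)$ distance $\|p-q\|$ agree within a factor $2\sqrt\Lambda$. Put $k=D+\lceil\log_2(4/\varepsilon)\rceil$. If $k>N$, the identity simulator has the required degree, so assume that $k\le N$.

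*Step 1: projection.* Let $\mathcal N$ be a maximal $1/m$-separated subset of $\mathcal C$ in $H$, and fix $p_0\in\mathcal N$. Let $\Gamma$ project orthogonally onto the span of $\mathcal N$ and then map to $\mathbb R^{16k}$ by a matrix of independent centered Gaussians of variance $1/16k$.

The covering numbers of $\mathcal C$ at scale $s\le1$ are at most $(C/s)^D$. Dudley's entropy integral therefore bounds its Gaussian width by $C\sqrt D$. Chevet's inequality bounds $\mathbb E\sup_P|\Gamma(p-p_0)|$ by a constant times the sum of the diameter and the width divided by $\sqrt{16k}$ (see Vershynin, 2018, Chapter 8, for both). Thus, for a constant $A'\ge1$, the event $\sup_P|\Gamma(p-p_0)|\le A'$ has probability at least $1/2$. Condition on it. This at most doubles nonnegative expectations.

*Step 2: the experiment.* Put $y(P)=\Gamma(p-p_0)/A'$ and $u=(y,\sqrt{1-|y|^2})$. Draw $v$ from Lemma B.2 with $j=d=16k+1$, and let $v'$ be its first $16k$ coordinates. Output the $\hat Q\in\mathcal N$ for which $y(\hat Q)$ is nearest to $v'$.

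For fixed $\Gamma$, each outcome probability is a polynomial in $u$ that is even in the last coordinate. It is therefore a polynomial of degree at most $jm$ in $y(P)$, and hence in the finitely many integrals $\int q\,dP$ with $q\in\mathcal N$. These polynomials form a finite-dimensional space of functions on $\mathcal C$, so averaging over $\Gamma$ stays within it. The experiment has degree $jm$.

*Step 3: accuracy.* Choose $P^*\in\mathcal N$ within $1/m$ of $P$. For $Q\in\mathcal N\setminus\{P^*\}$, define
$$\xi=m|v'-y(P^*)|,\qquad t_Q=mH(Q,P^*),\qquad Z_Q=\frac{\|q-p^*\|}{|\Gamma(q-p^*)|}.$$
We have $\xi\le m|u-v|+m|\Gamma(p-p^*)|$. Lemma B.2 and the moments of a chi-squared variable give $\mathbb E\xi^{8k}\le C^k$. Before conditioning, $Z_Q^{-2}$ is distributed as $\chi^2_{16k}/16k$, so
$$\mathbb EZ_Q^{8k}\le2\prod_{i=1}^{4k}\frac{16k}{16k-2i}\le C^k.$$

If $\hat Q=Q$, then $|y(Q)-y(P^*)|\le2\xi/m$, and so $t_Q\le C\xi Z_Q$. By Cauchy–Schwarz,
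$$\mathbb E\big(mH(\hat Q,P^*)\big)^{2k}\le\sum_{Q\ne P^*}t_Q^{-2k}\,\mathbb E(C\xi Z_Q)^{4k}\le C^k\sum_{Q\ne P^*}t_Q^{-2k}.$$
Every $t_Q$ is at least $1$, and at most $2^{D(i+3)}$ net points have $t_Q<2^{i+1}$. Since $k\ge D$, the last sum is at most $C^k$.

Hence $\mathbb EH(P,\hat Q)^{2k}\le(C/m)^{2k}$. Taking $m=\lceil C'\sqrt{N/k}\rceil$ with $C'$ large satisfies Lemma B.1. The resulting degree is $jm+k=O(\sqrt{kN})$. ∎

**Proof of (b).** Let $\mathcal C$ contain all the Markov behaviors. Define a distribution on $d=DL$ symbols, linear in $P$, by
$$\kappa P(t,s,s')=P(S_{t-1}=s,\ S_t=s')/L.$$
For Markov chains with a common initial law, $H^2$ is at most the sum of $H^2$ over the marginals of consecutive pairs (Daskalakis and Pan, 2017, Theorem 2.1). Writing $u(P)=\sqrt{\kappa P}\in\mathbb S^{d-1}$, this says that
$$H(P,Q)\le\sqrt L\,|u(P)-u(Q)|.$$

Put $k=d+\lceil\log_2(4/\varepsilon)\rceil$, and again assume that $k\le N$. Choose a finite $\mathcal N\subseteq\mathcal C$ whose image is a $1/m$-net of $u(\mathcal C)$. Draw $v$ around $u(P)$ by Lemma B.2 with $j=2k$. Output the $\hat Q\in\mathcal N$ for which $u(\hat Q)$ is nearest to $(|v_1|,\dots,|v_d|)$.

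Each outcome probability is a polynomial of degree at most $2km$ in $u$ that is even in every coordinate. It thus has degree at most $km$ in $\kappa P$. Moreover, $|u(\hat Q)-u(P)|\le2|u(P)-v|+1/m$, so
$$\mathbb EH(P,\hat Q)^{2k}\le(C\sqrt L/m)^{2k}.$$
Take $m=\lceil C'\sqrt{LN/k}\rceil$. Lemma B.1 gives a simulator of degree $km+k=O(\sqrt{LNk})$. ∎

### B.4 Arbitrary finite-dimensional families

We use two published results.

- **Mean estimation** (Kothari and O'Donnell, 2023, Theorem 1.1). Given a list of numbers with standard deviation $\sigma$, a quantum algorithm makes $O(t)$ queries and estimates the mean within $\sigma/t$ with probability at least $2/3$.
- **Polynomial method** (Beals et al., 2001). Each output probability of a $q$-query quantum algorithm is a sum of functions that each depend on at most $2q$ entries of the list.

When the entries are a finite-valued function of i.i.d. draws from $P$, taking expectations shows that a $q$-query algorithm is an experiment of degree $2q$, however long the list. The next lemma is a tolerant form of the test of Belovs (2019).

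**Lemma B.3 (Pairwise Tests).** *For $Q_0\ne Q_1$ and $0<\eta<1/2$, there is an experiment of degree $O(\log(1/\eta)/H(Q_0,Q_1))$ that outputs $i$ with probability at least $1-\eta$ whenever $H(P,Q_i)\le H(Q_0,Q_1)/10$.*

*Proof.* Let $g=(q_1-q_0)/(q_1+q_0)$, with $0/0=0$, and let $\delta^2=\int(q_1-q_0)^2/(q_1+q_0)$. Then $H(Q_0,Q_1)\le\delta\le\sqrt2$, and
$$\mathbb E_{Q_1}g-\mathbb E_{Q_0}g=\mathbb E_{Q_0}g^2+\mathbb E_{Q_1}g^2=\delta^2.$$
Suppose that $H(P,Q_i)\le\delta/10$. Since $|g|\le1$, we have $\|g\sqrt p\|_2\le1.1\delta$. Therefore
$$|\mathbb E_Pg-\mathbb E_{Q_i}g|\le H(P,Q_i)\,\|g(\sqrt p+\sqrt{q_i})\|_2\le0.21\delta^2.$$

Form a list of finely rounded values of $g$ on i.i.d. draws from $P$. Make it long enough that, with probability at least $0.99$, its mean is within $\delta^2/50$ of $\mathbb E_Pg$ and its standard deviation is at most $2\delta$. As $g$ is bounded, one length works for all such $P$.

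Estimate the list's mean within $\delta^2/4$ using $O(1/\delta)$ queries. With probability at least $0.65$, the estimate is within $0.48\delta^2$ of $\mathbb E_{Q_i}g$, so thresholding at the midpoint returns $i$. Take a majority of $O(\log(1/\eta))$ repetitions. ∎

**Proof of (c).** We run a testing tournament in the manner of Birgé (1983) at each scale $s_j=2^{1-j}$. At stage $j$ we hold a subset of $\mathcal C$ of diameter at most $s_j$, starting from $\mathcal C$ itself.

Cover the subset by $2^{6D}$ pieces of diameter at most $s_j/64$, and choose a center in each. Apply Lemma B.3 to every pair of centers at distance at least $10s_j/64$. Select an unbeaten center, or any center if none is unbeaten. The next subset is the ball of radius $11s_j/64$ around it in $\mathcal C$, which has diameter at most $s_{j+1}$.

Suppose that $P$ lies in the current subset and that every test involving the center of its piece is correct. That center is then unbeaten, and every unbeaten center lies within $10s_j/64$ of it. So $P$ lies in the next subset.

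Stop at the first $J$ with $s_J\le\varepsilon/(8\sqrt N)$, and output the last selected center $\hat Q$. Give each test at stage $j<J$ error probability $2^{-6D}2^{j-J}\varepsilon/8$. Then $H(P,\hat Q)\le s_J$ except with probability $\varepsilon/8$. The total degree is at most
$$\sum_{j<J}C\,2^{12D}\,2^j\,(D+\ell+J-j)\le2^{CD}\varepsilon^{-1}\ell\sqrt N.$$
Since $\|P^{\otimes N}-Q^{\otimes N}\|_1\le2\sqrt N\,H(P,Q)$, the mixture $\mathbb E\,\hat Q^{\otimes N}$ gives a simulator with error at most $\varepsilon/2$. ∎

**Proof of the converse.** The behaviors in Lemma A.4 satisfy $P\le3Q$ and are Markov with $L=1$. The square-root map embeds them isometrically in $\mathbb R^{2d}$. A set of diameter $s$ there is covered by $9^{2d}$ balls of radius $s/4$, so their dimension is at most $7d$. Apply part (ii) of the Main Theorem with $2\lfloor D/7\rfloor$ arms. ∎
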